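# Approximate Subdifferentials of Lower Semicontinuous Functions on ℝⁿ under Henrion's Conditions for Star-Shapedness and Connectedness

Claude

*Autonomous unpublished manuscript*

*Abstract:* Henrion gave two conditions on the Dini subdifferential which make the approximate subdifferential star-shaped and connected, respectively. For lower semicontinuous functions on $\mathbb R^n$ we determine exactly which sets occur under each of them. Under the first, they are the translates of closed cones. Under the second, the possible pairs of Dini and approximate subdifferentials are characterized by a tangency condition. For Lipschitz functions both conditions force convexity. Nevertheless, all these sets are realized by the sum of a Lipschitz function and a function with any prescribed modulus of continuity $\omega$ satisfying $\omega(t)/t\to\infty$ as $t\downarrow0$. The necessity proofs rest on a theorem valid for every lower semicontinuous function on $\mathbb R^n$: each regular normal to the approximate subdifferential is a direction in which some nearby Dini subdifferentials are almost flat.

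*Key Words:* Approximate subdifferential, Dini subdifferential, lower semicontinuous function, cone, modulus of continuity.

## 1 Introduction

The approximate subdifferential of Mordukhovich [10] and Ioffe [9] is an upper limit of convex sets, the Dini subdifferentials. Henrion [7] showed that it can have the topological type of any compact subset of a Euclidean space. He also identified two conditions which restrict its shape. Condition (A2) says that the nonempty Dini subdifferentials have a nonempty lower limit, and it implies star-shapedness. Condition (A3) says that they all meet the Dini subdifferential at the reference point, which is assumed compact, and it implies connectedness. For locally Lipschitzian functions either condition implies convexity ([7], Lemma 3.1). The nonconvex examples in [7] are discontinuous.

We ask how far these statements can be improved, and give the complete answer for lower semicontinuous functions on $\mathbb R^n$. Under (A2) the approximate subdifferential is a translate of a closed cone, and every such set occurs (Theorem 3.3). Under (A3) a necessary and sufficient condition is that each regular normal be orthogonal to a segment which joins its base point to the Dini subdifferential within the set (Theorem 3.2). The realizing functions can be taken continuous and as close to Lipschitzian as a modulus of continuity can express. Hence no weaker modulus can replace the Lipschitz assumption in Henrion's convexity result.

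That result relies on Rademacher's theorem, which supplies points where the Dini subdifferential is a singleton. Continuous functions need not have such points. For the Takagi–van der Waerden function, every Dini subdifferential is empty or the whole line [6]. Theorem 3.1 provides a substitute for arbitrary lower semicontinuous functions. It may be compared with Benoist's theorem [1], which confines the points with more than one Dini subgradient to countably many Lipschitz hypersurfaces, but does not produce subgradients elsewhere.

Realization results for approximate subdifferentials were carried over to Hilbert spaces in [8], and further Lipschitzian examples are constructed in [3] and [5]. We know of no earlier sharpening or converse of the implications of (A2) and (A3). Our proof of Theorem 3.1 borrows the summation of smooth perturbations from Borwein and Preiss [4], and the idea of almost maximizing a directional derivative from Preiss [12]. The iteration in Lemma 3.5 is in the spirit of convex integration (see [11]), and the last step of the cone theorem is Bony's invariance argument [2].

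## 2 Basic Definitions and Properties

We write $B(x,r)$ for the closed Euclidean ball and $[p,q]$ for a segment. The notation $x\to_f z$ means $x\to z$ and $f(x)\to f(z)$.

**Definition 2.1 (subdifferentials):** Let $f:\mathbb R^n\to\mathbb R\cup\{\pm\infty\}$. If $f(x)$ is finite, the Dini subdifferential $\partial^-f(x)$ consists of those $p$ for which
$$\langle p,e\rangle\le\liminf_{u\to e,\ t\downarrow0}\frac{f(x+tu)-f(x)}{t}\qquad\text{for all }e\in\mathbb R^n .$$
Otherwise it is empty. If $f(z)$ is finite, the approximate subdifferential $\partial_af(z)$ consists of all limits of sequences $p_k\in\partial^-f(x_k)$ with $x_k\to_f z$.

**Definition 2.2 (regular normals):** For a closed set $K$ and $p\in K$, let $N_K(p)$ be the set of $\nu$ with $\langle\nu,q-p\rangle\le o(|q-p|)$ as $q\to p$ in $K$.

Note that $0\in N_K(p)$, and that $w-\pi\in N_K(\pi)$ whenever $\pi$ is a point of $K$ nearest to $w$.

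**Definition 2.3 (modulus):** A *non-Lipschitzian modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. We put
$$[h]_\omega=\sup_{x\ne y}\frac{|h(x)-h(y)|}{\omega(|x-y|)} .$$

The following properties will be used.

1. The set $\partial^-f(x)$ is closed and convex, and $\partial_af(z)$ is closed. One has $p\in\partial^-f(x)$ if and only if $f(y)\ge f(x)+\langle p,y-x\rangle-o(|y-x|)$. This holds if and only if there is a $C^1$ function $\varphi$ with $\varphi\le f$ near $x$, $\varphi(x)=f(x)$ and $\nabla\varphi(x)=p$ ([13], 8.4 and 8.5).
2. If $u\le w$ near $x$ and $u(x)=w(x)$, then $\partial^-u(x)\subseteq\partial^-w(x)$. If $u(y)-w(y)=O(|y-x|^2)$, the two sets coincide.
3. The Dini subdifferential of a maximum of two $C^1$ functions is the convex hull of the active gradients.
4. If $f$ is lower semicontinuous and finite at $z$, there are $x_k\to_f z$ with $\partial^-f(x_k)\ne\emptyset$. To see this, minimize $f+k|\cdot-z|^2$ on a small ball.
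5. A continuous function on $\mathbb R^n$ which is locally $L$-Lipschitzian on an open set and vanishes outside it is $L$-Lipschitzian.
6. Given $L,\gamma>0$ and a non-Lipschitzian modulus $\omega$, there is $\delta>0$ such that $[h]_\omega\le\gamma$ for every $L$-Lipschitzian $h$ with $|h|\le\delta$. Indeed, choose $t_0>0$ with $Lt\le\gamma\omega(t)$ on $[0,t_0]$, and take $2\delta=\gamma\omega(t_0)$.

## 3 Results

The conditions of [7] on a function $f$ which is finite at $z$ are the following.

**(A1)** $\partial^-f(z)=\partial_af(z)$.

**(A2)** There is $y\in\mathbb R^n$ such that $\operatorname{dist}(y,\partial^-f(x_k))\to0$ whenever $x_k\to_f z$ and $\partial^-f(x_k)\neq\emptyset$ for all $k$.

**(A3)** The set $\partial^-f(z)$ is compact, and it meets every nonempty $\partial^-f(x)$ for which $|x-z|$ and $|f(x)-f(z)|$ are small enough.

We compare them with a geometric condition on a compact set $D$ and a closed set $K$.

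**(T)** For all $p\in K$ and $\nu\in N_K(p)$ there is $d\in D$ with $[d,p]\subseteq K$ and $\langle\nu,p-d\rangle=0$.

For $\nu=0$ this only says that $p$ is joined to $D$ by a segment in $K$. That is the property behind Henrion's proofs. The orthogonality comes from the next theorem, which needs none of (A1)–(A3).

**Theorem 3.1:** *Let $f$ be lower semicontinuous and finite at $z$, and put $K=\partial_af(z)$. Let $\bar p\in K$, and let $\nu\in N_K(\bar p)$ be a unit vector. Then for every $\varepsilon>0$ there are $x$ and $p\in\partial^-f(x)$ such that $|x-z|$, $|f(x)-f(z)|$ and $|p-\bar p|$ are less than $\varepsilon$, and*
$$|\langle q-p,\nu\rangle|\le\varepsilon|q-p|\qquad\text{for all }q\in\partial^-f(x).\tag{1}$$

*Proof:* We repeatedly perturb a smooth function touching $f$ from below. Each step either increases its slope in direction $\nu$, or finds a short segment in direction $\nu$ along which it almost touches $f$. Since $\nu$ is a normal, the total gain in slope is bounded.

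*1) Preparation.* Assume $\varepsilon<1$ and put $\theta=\varepsilon/6$. Choose $R\in(0,\varepsilon)$ such that $\langle q-\bar p,\nu\rangle\le\gamma:=\theta R/35$ for all $q\in K\cap B(\bar p,R)$. By compactness and the definition of $K$, there is $r\in(0,\varepsilon)$ with
$$|x-z|<r,\quad |f(x)-f(z)|<r,\quad q\in\partial^-f(x)\cap B(\bar p,R)\quad\Longrightarrow\quad\langle q-\bar p,\nu\rangle<2\gamma.\tag{2}$$
Since $\bar p\in K$, there are $x_0$, a ball $B=B(x_0,\rho)$ and a $C^1$ function $\varphi_0\le f$ on $B$ such that
$$\varphi_0(x_0)=f(x_0),\quad|\nabla\varphi_0(x_0)-\bar p|<\gamma,\quad |x_0-z|+\rho<r,\quad|f(x_0)-f(z)|+\rho<r .$$
Put $\tau_0=\gamma$.

*2) The iteration.* Suppose that $\tau_i>0$, $x_i\in\operatorname{int}B$ and a $C^1$ function $\varphi_i\le f$ on $B$ with $\varphi_i(x_i)=f(x_i)$ are given. Then $p_i:=\nabla\varphi_i(x_i)\in\partial^-f(x_i)$. Choose $h_i>0$, subject to $h_0\le\rho/7$ and $h_i\le\theta h_{i-1}/10$, so small that
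$$|\nabla\varphi_i(y)-p_i|\le\theta\tau_i/2,\qquad|\varphi_i(y)-\varphi_i(x_i)|+2\tau_ih_i\le2^{-i-1}\rho\tag{3}$$
for $y\in B\cap B(x_i,5h_i)$. The smooth function $\kappa_i(y)=(|y|^2+\theta^2h_i^2)^{1/2}-\theta h_i$ satisfies
$$|\nabla\kappa_i|\le1,\qquad\max\{0,|y|-\theta h_i\}\le\kappa_i(y)\le|y| .$$
For $0\le s\le2h_i$ put
$$m_i(s)=\min_{y\in B}\{f(y)-\varphi_i(y)+\tau_i\kappa_i(y-x_i-s\nu)\},$$
and let $y_i(s)$ be a minimizer. The function $m_i$ is $\tau_i$-Lipschitzian, and $0\le m_i(s)\le\tau_is$. Moreover,
$$0\le(f-\varphi_i)(y_i(s))\le m_i(s),\qquad|y_i(s)-x_i-s\nu|\le m_i(s)/\tau_i+\theta h_i.\tag{4}$$
In particular $|y_i(s)-x_i|\le5h_i$. There are two types of step.

- (a) There is $s_i\in(0,2h_i)$ at which $m_i$ is differentiable and $m_i'(s_i)\ge\theta\tau_i$. We put $\tau_{i+1}=\tau_i$.
- (b) There is no such point, so that $m_i(s)\le\theta\tau_is$ for all $s$. We put $s_i=h_i$ and $\tau_{i+1}=\tau_i/2$.

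In both cases define
$$x_{i+1}=y_i(s_i),\qquad\psi_i=m_i(s_i)-\tau_i\kappa_i(\,\cdot-x_i-s_i\nu),\qquad\varphi_{i+1}=\varphi_i+\psi_i .$$
Then $\varphi_{i+1}\le f$ on $B$, with equality at $x_{i+1}$, and
$$|\nabla\psi_i|\le\tau_i,\qquad|\psi_i(y)|\le\tau_i(2h_i+|y-x_i|).\tag{5}$$
The decay of the $h_i$ gives
$$|x_j-x_{i+1}|\le\theta h_i,\qquad|x_j-x_i|\le6h_i\qquad(j>i).\tag{6}$$
Thus all $x_j$ lie in $B(x_0,6h_0)\subset\operatorname{int}B$. By (3) and (4), $|f(x_{i+1})-f(x_i)|\le2^{-i-1}\rho$. Hence every $x_j$ satisfies the first two inequalities in (2).

*3) Summability.* By (3) and (5), $|p_{i+1}-p_i|\le2\tau_i$. In a step of type (a), $m_i$ is bounded above by the smooth function
$$s\mapsto(f-\varphi_i)(x_{i+1})+\tau_i\kappa_i(x_{i+1}-x_i-s\nu),$$
with equality at $s_i$. Therefore $\langle\nabla\psi_i(x_{i+1}),\nu\rangle=m_i'(s_i)\ge\theta\tau_i$, and (3) gives $\langle p_{i+1}-p_i,\nu\rangle\ge\theta\tau_i/2$.

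The $\tau_i$ of type (b) sum to at most $2\gamma$. If $G_k$ denotes the sum of the $\tau_i$ of type (a) with $i<k$, it follows that
$$|p_k-\bar p|\le5\gamma+2G_k,\qquad\langle p_k-\bar p,\nu\rangle\ge-5\gamma+\theta G_k/2 .$$
We claim that $G_k\le14\gamma/\theta$ for all $k$. This is clear for $k=0$. If it holds for $k$, then $G_{k+1}\le15\gamma/\theta$, and so $|p_{k+1}-\bar p|\le35\gamma/\theta=R$. Now (2) yields $\theta G_{k+1}/2<7\gamma$, which proves the claim.

Consequently $\sum\tau_i<\infty$. In particular, infinitely many steps are of type (b).

*4) The limit.* By (5) and (6), $\varphi_i\to\varphi$ in $C^1(B)$ and $x_i\to x\in\operatorname{int}B$. We have $\varphi\le f$ on $B$. Lower semicontinuity gives $f(x)\le\lim f(x_i)=\varphi(x)$, so equality holds. Hence
$$p:=\nabla\varphi(x)=\lim p_i\in\partial^-f(x),$$
and $x$, $f(x)$, $p$ are within $\varepsilon$ of $z$, $f(z)$, $\bar p$.

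For a step $i$ of type (b), put $y_i^-=x_i$ and $y_i^+=y_i(2h_i)$. From (4) and (6),
$$|x-x_i-h_i\nu|\le3\theta h_i,\qquad|y_i^+-x_i-2h_i\nu|\le3\theta h_i .$$
Therefore
$$|y_i^\pm-x\mp h_i\nu|\le6\theta h_i=\varepsilon h_i.\tag{7}$$
Since $|y_i^\pm-x_j|\le11h_i$ for $j\ge i$, (4) and (5) give
$$0\le(f-\varphi)(y_i^\pm)\le2\theta\tau_ih_i+13h_i\sum_{j\ge i}\tau_j=o(h_i).$$
Thus $f(y_i^\pm)=f(x)+\langle p,y_i^\pm-x\rangle+o(h_i)$. For $q\in\partial^-f(x)$, property 1 implies $\langle q-p,y_i^\pm-x\rangle\le o(h_i)$. Dividing by $h_i$ and using (7), we obtain (1). □

**Lemma 3.1:** *Let $f$ be lower semicontinuous and finite at $z$, and let $D$ be compact and nonempty. Suppose that $\operatorname{dist}(D,\partial^-f(x_k))\to0$ whenever $x_k\to_f z$ and $\partial^-f(x_k)\ne\emptyset$ for all $k$. Then $D$ and $K=\partial_af(z)$ satisfy* (T).

*Proof:* Let $p\in K$ and $\nu\in N_K(p)$. There are $x_k\to_f z$ and $p_k\in\partial^-f(x_k)$ with $p_k\to p$ and
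$$|\langle q-p_k,\nu\rangle|\le|\nu|\,|q-p_k|/k\qquad\text{for all }q\in\partial^-f(x_k).$$
This follows from Theorem 3.1 if $\nu\ne0$, and from the definition of $K$ otherwise. Along a subsequence there are $d_k\in\partial^-f(x_k)$ converging to some $d\in D$. Taking $q=d_k$ gives $\langle\nu,p-d\rangle=0$. Since $[d_k,p_k]\subseteq\partial^-f(x_k)$, we also have $[d,p]\subseteq K$. □

The converse requires five lemmas. The first allows us to take minima of convex wedges without creating subgradients where two wedges cross.

**Lemma 3.2:** *Let $\alpha_i,\beta_i$ be countably many polynomials on $\mathbb R^n$, and let $\delta_i>0$. There are $a_i,b_i\in(\delta_i,2\delta_i)$ such that the functions $v_i=\max\{\alpha_i-a_i,\beta_i-b_i\}$ satisfy*
$$i\ne j,\quad v_i(x)=v_j(x)\quad\Longrightarrow\quad\partial^-v_i(x)\cap\partial^-v_j(x)=\emptyset .$$

*Proof:* Choose all constants independently and uniformly in their intervals. Consider a finite subfamily $P_0,\dots,P_l$ of the polynomials, $l\ge1$, with constants $c_0,\dots,c_l$. By Sard's theorem, the critical values of the smooth map $(P_k-P_0)_{k=1}^l$ form a null set. So almost surely $(c_k-c_0)_{k=1}^l$ is a regular value. This means that the gradients $\nabla P_0(x),\dots,\nabla P_l(x)$ are affinely independent wherever all $P_k(x)-c_k$ agree.

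There are only countably many subfamilies, so one choice of constants works for all of them. Disjoint subfamilies of an affinely independent family have disjoint convex hulls. Property 3 completes the proof. □

In Lemmas 3.3–3.5, $D$ is nonempty, compact and convex, $K\supseteq D$ is closed, and (T) holds. We fix $p_0\in K\setminus D$, $\varepsilon>0$ and a non-Lipschitzian modulus $\omega$. Put
$$M=\max_{d\in D}|d|,\qquad K_\varepsilon=\{q\mid\operatorname{dist}(q,K)<\varepsilon(1+|q|)\}.$$
The set $K_\varepsilon$ is open and contains $K$. A function $u$ is called *$\varepsilon$-admissible at $x$* if $\partial^-u(x)$ is either empty, or meets $D$ and is contained in $K_\varepsilon$.

The next lemma says that a slope can be pushed to infinity by small steps directed away from $D$, without straying far from $K$.

**Lemma 3.3:** *There are bounded open sets $A_0,A_1,\dots$ with $p_0\in A_0$ and $\inf_{p\in A_k}|p|\to\infty$ which have the following property. For every $p\in A_k$ there are $d\in D$ and $t>0$ with*
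$$p':=p+t(p-d)\in A_{k+1},\qquad[d,p']\subseteq K_\varepsilon .$$

*Proof:* Put
$$\Delta_0=\tfrac12\operatorname{dist}(p_0,D),\qquad\Lambda=1+\frac{\operatorname{diam}D}{\Delta_0},\qquad\kappa=\frac{\varepsilon}{2+2M},\qquad\kappa_0=\frac\kappa2 .$$
Let $t_k=\tau/(k+1)$, and define
$$\Delta_{k+1}=(1+t_k)\Delta_k,\qquad\kappa_{k+1}^2=\kappa_k^2+\Lambda^2t_k^2 .$$
Choose $\tau\in(0,1)$ so small that $\kappa_k\le\kappa$ for all $k$. Since $\sum t_k=\infty$, we have $\Delta_k\to\infty$. Set
$$A_k=\{p\mid |p|<3^k(|p_0|+M+1),\ \operatorname{dist}(p,D)>\Delta_k,\ \operatorname{dist}(p,K)<\kappa_k\operatorname{dist}(p,D)\}.$$

Let $p\in A_k$, $\Delta=\operatorname{dist}(p,D)$ and $t=t_k$. Let $\pi$ be a point of $K$ nearest to $p$, and let $\nu=p-\pi$. By (T) there is $d\in D$ with $[d,\pi]\subseteq K$ and $\nu\perp\pi-d$. Hence $|\pi-d|\le|p-d|\le\Lambda\Delta$.

Clearly $|p'|\le2|p|+M$. Since $p=(p'+td)/(1+t)$ and $D$ is convex,
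$$\operatorname{dist}(p',D)\ge(1+t)\Delta>\Delta_{k+1}.$$
By orthogonality,
$$|p'-\pi|^2=(1+t)^2|\nu|^2+t^2|\pi-d|^2<\kappa_{k+1}^2(1+t)^2\Delta^2 .$$
These estimates show that $p'\in A_{k+1}$.

Now let $q=d+\lambda(p-d)$ with $0\le\lambda\le1+t$. If $\lambda\le1$, then $\operatorname{dist}(q,K)\le\lambda|\nu|\le\kappa|q-d|$. If $\lambda\ge1$, then $q-\pi=\lambda\nu+(\lambda-1)(\pi-d)$, so
$$|q-\pi|\le|p'-\pi|\le2\kappa\Delta\le2\kappa|q-d| .$$
In both cases $\operatorname{dist}(q,K)\le2\kappa(|q|+M)<\varepsilon(1+|q|)$. □

**Lemma 3.4:** *Let $W$ be open, let $w\in C^\infty(W)$ satisfy $\nabla w(W)\subseteq A_k$, and let $\eta:W\to(0,\infty)$ be continuous. Then there are a function $u$ on $W$ and an open set $W'\subseteq W$ such that:*

1. *$w-\eta\le u\le w$, and $u$ is locally Lipschitzian with constant $\sup\{|q|\mid q\in D\cup A_{k+1}\}$;*
2. *$u\in C^\infty(W')$ and $\nabla u(W')\subseteq A_{k+1}$;*
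3. *$u$ is $\varepsilon$-admissible at every point of $W\setminus W'$.*

*Proof:* For $y\in W$ take $d,t,p'$ from Lemma 3.3 for $p=\nabla w(y)$. Put
$$\alpha_y(x)=w(y)+\langle d,x-y\rangle,\qquad\beta_y(x)=w(y)+\langle p',x-y\rangle+C|x-y|^2 .$$
If $C$ is large, Taylor's formula gives on a small ball $B_y=B(y,r)$
$$\max\{\alpha_y,\beta_y\}\ge\frac{t\alpha_y+\beta_y}{1+t}=w(y)+\langle p,\cdot-y\rangle+\frac{C|\cdot-y|^2}{1+t}\ge w+|\cdot-y|^2.\tag{8}$$
Decrease $r$ so that $2r\le\min\{1,\operatorname{dist}(y,\mathbb R^n\setminus W)\}$ and so that, on $B_y$,
$$r^2\le\eta,\qquad\nabla\beta_y\in A_{k+1},\qquad[d,\nabla\beta_y]\subseteq K_\varepsilon .$$
Put $\delta_y=r^2/3$. The set
$$O_y=\{x\in\operatorname{int}B_y\mid\max\{\alpha_y(x),\beta_y(x)\}-\delta_y<w(x)\}$$
is an open neighbourhood of $y$.

Exhaust $W$ by compact shells, and cover each shell by finitely many sets $O_y$ centred in it. This gives a countable cover $(O_i)$ of $W$ whose balls $B_i$ form a locally finite family in $W$. Choose $v_i=\max\{\alpha_i-a_i,\beta_i-b_i\}$ as in Lemma 3.2, and define
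$$u(x)=\min\{v_i(x)\mid x\in B_i\}.$$
We have $v_i<w$ on $O_i$. By (8), $v_i\ge w-\eta$ on $B_i$ and $v_i>w$ on the boundary of $B_i$. Hence $w-\eta\le u<w$. Moreover, near any $x\in W$ the function $u$ is the minimum of the finitely many $v_i$ which are active at $x$, and $x$ is interior to their balls. This proves assertion 1.

If two indices are active at $x$, then $\partial^-u(x)=\emptyset$ by property 2 and Lemma 3.2. Otherwise $u=v_i$ near $x$ for a single $i$. If in addition $\alpha_i(x)-a_i\ge\beta_i(x)-b_i$, then $\partial^-u(x)$ is $\{d\}$ or $[d,\nabla\beta_i(x)]$, where $d=\nabla\alpha_i\in D$. In all these cases $u$ is $\varepsilon$-admissible at $x$. The remaining points form an open set $W'$, on which $u$ locally equals some $\beta_i-b_i$. □

**Lemma 3.5:** *Let $W\subseteq\mathbb R^n$ be open and $\delta>0$. There is $h:\mathbb R^n\to\mathbb R$ with $[h]_\omega\le\delta$ and*
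$$-\delta\min\{1,\operatorname{dist}(x,\mathbb R^n\setminus W)\}^2\le h(x)\le0$$
*such that $\langle p_0,\cdot\rangle+h$ is $\varepsilon$-admissible at every point of $W$.*

*Proof:* Start from $u_0=\langle p_0,\cdot\rangle$ and $W_0=W$. Suppose that $u_k$ is smooth on the open set $W_k$, with gradients in $A_k$. Put $\rho_k=\min\{1,\operatorname{dist}(\cdot,\mathbb R^n\setminus W_k)\}$.

Choose a continuous function $r_k:W_k\to(0,2^{-k}]$ such that $B(x,r_k(x))\subseteq W_k$ and $\nabla u_k$ has oscillation at most $1$ on this ball. Half the supremum of the permissible radii will do. Apply Lemma 3.4 on $W_k$ with
$$\eta=2^{-k-1}\min\{\delta\rho_k^2,\ c_k,\ r_0,\dots,r_k\},$$
where $c_k>0$ is a constant to be chosen. This gives $u_{k+1}$ and $W_{k+1}\subseteq W_k$. Outside $W_k$ we put $u_{k+1}=u_k$.

By property 5, $u_{k+1}-u_k$ is Lipschitzian with a constant that does not depend on $c_k$. By property 6 we may therefore choose $c_k$ so that $[u_{k+1}-u_k]_\omega\le2^{-k-1}\delta$. The sequence $u_k$ decreases uniformly to a function $u$, and $h=u-u_0$ satisfies the stated bounds.

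If $x\in W_k\setminus W_{k+1}$, then $|u(y)-u_{k+1}(y)|\le\delta|y-x|^2$ for all $y$. So $\partial^-u(x)=\partial^-u_{k+1}(x)$, and $u$ is $\varepsilon$-admissible at $x$.

If $x$ lies in all $W_k$, put
$$q_k=\nabla u_k(x),\qquad y_k=x-r_k(x)\,q_k/|q_k|$$
for large $k$. The choice of $\eta$ gives $u_k(x)\le u(x)+r_k(x)$. Hence
$$u(y_k)\le u_k(y_k)\le u_k(x)-r_k(x)(|q_k|-1)\le u(x)-|y_k-x|\,(|q_k|-2).$$
Since $y_k\to x$ and $|q_k|\to\infty$, it follows that $\partial^-u(x)=\emptyset$. □

The last lemma provides a Lipschitzian background function with prescribed slopes near the origin.

**Lemma 3.6:** *Let $D\neq\{0\}$ be compact and convex, with $0$ in its relative interior. Let $\sigma$ be its support function, $P$ the orthogonal projection onto $V=\operatorname{span}D$, and $(d_j)$ a sequence in $D$. There are a Lipschitzian function $g=g\circ P$ and points $x_j\in V\setminus\{0\}$ with $|x_{j+1}|\le|x_j|/8$ such that:*

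1. *$g(x)=\sigma(x)+O(|x|^2)$, and $\partial^-g(x)\subseteq D$ for all $x$;*
2. *$g$ is affine with gradient $d_j$ near $x_j$.*

*Proof:* There are $0<\rho\le M$ with $\rho|Px|\le\sigma(x)\le M|Px|$. Put $c=\rho/(2M)$ and $t=\min\{c,\rho\}/4$. Let $x_j=t^je$ for a unit vector $e\in V$, and define
$$k_j(x)=\sigma(x_j)-t^{2j}+\max\{\langle d_j,x-x_j\rangle,\ \sigma(x-x_j)-t^{2j}\},\qquad g=\min\{\sigma,\inf_jk_j\}.$$
Subadditivity of $\sigma$ gives $k_j\ge\sigma-2t^{2j}$. For $|x|\le ct^j$ it also gives
$$k_j(x)-\sigma(x)\ge\sigma(x_j)+\sigma(-x_j)-2M|x|-2t^{2j}\ge t^j(\rho-2t)>0 .$$
Hence $\sigma(x)-2|x|^2/c^2\le g(x)\le\sigma(x)$. The inequality $g(x)-g(y)\le\sigma(x-y)$ is inherited from $\sigma$ and the $k_j$. It shows that $g$ is Lipschitzian and that $\partial^-g(x)\subseteq D$.

Finally, $k_j(x_j)=\sigma(x_j)-t^{2j}$. For $i<j$ we have $k_i>\sigma$ near $x_j$, and for $i>j$ we have $k_i\ge\sigma-t^{2j}/2$ everywhere. Thus $g=k_j$ near $x_j$, and there $k_j$ is affine with gradient $d_j$. □

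We can now describe all situations in which (A3) holds.

**Theorem 3.2:** *Let $\omega$ be a non-Lipschitzian modulus. For sets $D,K\subseteq\mathbb R^n$ the following are equivalent.*

1. *There is a lower semicontinuous function $f$, finite at some point $z$ and satisfying* (A3) *there, with $\partial^-f(z)=D$ and $\partial_af(z)=K$.*
2. *$D$ is nonempty, compact and convex, $K\supseteq D$ is closed, and* (T) *holds.*
3. *There is $f=g+h:\mathbb R^n\to\mathbb R$, with $g$ Lipschitzian and $[h]_\omega\le1$, such that $\partial^-f(0)=D$ is compact, $\partial_af(0)=K$, and every nonempty $\partial^-f(x)$, $x\in\mathbb R^n$, meets $D$.*

*Proof:* Clearly 3 implies 1. By properties 1 and 4 and Lemma 3.1, 1 implies 2.

Assume 2. If $K=D$, take the support function of $D$. Otherwise translate both sets so that $0$ lies in the relative interior of $D$. This corresponds to adding a linear function to $f$. Let $\sigma$, $V$ and $P$ be as in Lemma 3.6.

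*1) The data.* Choose $p_j\in K\setminus D$ such that every point of $K\setminus D$ is a cluster point of the sequence $(p_j)$. By (T), each $p_j$ is joined to $D$ by a segment in $K$. Hence there is $d_j$ in the relative interior of $D$ with $[d_j,p_j]\subseteq K_{1/j}$.

If $D\ne\{0\}$, take $g$ and $x_j$ from Lemma 3.6. If $D=\{0\}$, so that $P=0$, take $g=0$ and $x_j=-8^{-j}p_j/|p_j|$. Put
$$\alpha_j(x)=|P(x-x_j)|^2,\qquad\beta_j(x)=\langle p_j-d_j,x-x_j\rangle,\qquad S_j=\{\alpha_j\le2\delta_j,\ \beta_j\le2\delta_j\}.$$
Here the numbers $\delta_j>0$ are chosen successively so small that the following hold.

- (i) $\delta_j\le|x_j|^2$, $\delta_j\le\delta_{j-1}/8$, and $|x|\ge|x_j|/2$ on $S_j$.
- (ii) Near each $x\in S_j$ the function $g$ is affine with gradient $d_j$. Moreover, $d:=d_j+\nabla\alpha_j(x)\in D$ and $[d,p_j]\subseteq K_{1/j}$.
- (iii) The number $\zeta_j=2\delta_j/|p_j-d_j|$ satisfies $\zeta_j\le|x_j|$ and $\zeta_j^2<\delta_j/2$.
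- (iv) For all $a_j,b_j\in(\delta_j,2\delta_j)$, the function $v_j=\max\{\alpha_j-a_j,\beta_j-b_j\}$ satisfies $[\min\{0,v_j\}]_\omega\le1/2$.

These requirements can be met. If $D\ne\{0\}$, then $S_j$ lies in a cylinder of radius $\sqrt{2\delta_j}$ around $x_j+V^\perp$, and $\nabla\alpha_j$ is a small vector of $V$ there. If $D=\{0\}$, then $S_j$ is a half-space whose distance from the origin is at least $|x_j|-2\delta_j/|p_j|$. Condition (iv) follows from properties 5 and 6.

Fix $a_j,b_j$ by Lemma 3.2, and put $v=\min\{0,\inf_jv_j\}$. Then $[v]_\omega\le1/2$, and (i) gives $-8|x|^2\le v(x)\le0$. Since $v_j>-2\delta_j$ and $\delta_j\to0$, only finitely many $v_j$ matter near a point where $v<0$. Consequently the pairwise disjoint sets
$$W_j=\{x\mid\alpha_j(x)-a_j<\beta_j(x)-b_j<0,\ \ v_j(x)<v_i(x)\text{ for all }i\ne j\}\subseteq S_j$$
are open. On $W_j$ the function $g+v$ is locally affine with gradient $p_j$.

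The set $W_j$ contains the point
$$y_j=x_j+(b_j-\delta_j/2)\frac{p_j-d_j}{|p_j-d_j|^2}.$$
Indeed, $|y_j-x_j|\le\zeta_j$, so (iii) gives $\alpha_j(y_j)-a_j<-\delta_j/2=\beta_j(y_j)-b_j$. For $i>j$ we have $v_i>-\delta_j/4$. For $i<j$ we have $|y_j|\le2|x_j|<|x_i|/2$, so $y_j\notin S_i$ and $v_i(y_j)>0$.

*2) The function.* Choose $r_j\in(0,1/j)$ with $B(y_j,r_j)\subseteq W_j$, and choose $0<\gamma_j<\min\{r_j^2,2^{-j-1}\}$. Let $h_j$ be given by Lemma 3.5 for $p_0=p_j$, $\varepsilon=1/j$, $W=W_j$ and $\delta=\gamma_j$. Define
$$f=g+h,\qquad h=v+\sum_jh_j .$$
Then $[h]_\omega\le1$ and $f(x)=\sigma(x)+O(|x|^2)$. In particular $\partial^-f(0)=D$.

*3) The Dini subdifferentials.* At the points of $W_j$, the function $f$ is $1/j$-admissible by Lemma 3.5. If $x$ lies in no $W_j$, then $\sum_j|h_j(y)|\le|y-x|^2$ for all $y$, so $\partial^-f(x)=\partial^-(g+v)(x)$. There are three cases.

- If $v(x)=0$, this set lies in $\partial^-g(x)\subseteq D$, by property 2.
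- If $v(x)<0$ and two indices are active, it is empty, by (ii) and Lemma 3.2.
- If $v(x)<0$ and only $j$ is active, it is $\{d\}$ or $[d,p_j]$, with $d$ as in (ii).

Thus every nonempty $\partial^-f(x)$ meets $D$. Moreover, either $\partial^-f(x)\subseteq D$, or $x\in S_j$ and $\partial^-f(x)\subseteq K_{1/j}$ for some $j$. By (i), such an index $j$ tends to infinity as $x\to0$. Since $K$ is closed, $\partial_af(0)\subseteq K$.

*4) $K\subseteq\partial_af(0)$.* We already have $D\subseteq\partial_af(0)$. Let $z_j$ minimize $h_j+|\cdot-y_j|^2$. Then $|z_j-y_j|^2\le\gamma_j<r_j^2$, so $z_j\in W_j$ and
$$p_j-2(z_j-y_j)\in\partial^-f(z_j).$$
Now $z_j\to0$, $z_j-y_j\to0$, and $f$ is continuous. Hence every cluster point of $(p_j)$ belongs to $\partial_af(0)$. □

For (A2) the description becomes explicit. By a cone we mean a set which contains $0$ and is invariant under multiplication by positive numbers. It need not be convex.

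**Theorem 3.3:** *Let $\omega$ be a non-Lipschitzian modulus, $K\subseteq\mathbb R^n$ and $y\in\mathbb R^n$. The following are equivalent.*

1. *There is a lower semicontinuous function $f$, finite at some point $z$ and satisfying* (A2) *there with the given $y$, such that $\partial_af(z)=K$.*
2. *$K-y$ is a closed cone.*
3. *There is $f=g+h:\mathbb R^n\to\mathbb R$, with $g$ Lipschitzian and $[h]_\omega\le1$, such that $\partial_af(0)=K$, $\partial^-f(0)=\{y\}$, and $y\in\partial^-f(x)$ whenever $\partial^-f(x)\ne\emptyset$.*

*Proof:* Clearly 3 implies 1.

Assume 2, and let $p\in K\setminus\{y\}$. Then $p$ is an inner point of a half-line in $K$ issuing from $y$, and every regular normal at $p$ is orthogonal to this half-line. So (T) holds for $D=\{y\}$, and Theorem 3.2 gives 3.

Assume 1. Property 4 gives $y\in K$, and Lemma 3.1 gives (T) for $D=\{y\}$. For $p\in K$ put
$$w(t)=y+e^t(p-y),\qquad\phi(t)=\operatorname{dist}(w(t),K)^2 .$$
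The function $\phi$ is locally Lipschitzian. Let $t$ be a point where it is differentiable, and let $\pi\in K$ be nearest to $w(t)$. Then $\phi\le|w(\cdot)-\pi|^2$, with equality at $t$. Therefore
$$\phi'(t)=2\langle w(t)-\pi,w(t)-y\rangle=2\phi(t)+2\langle w(t)-\pi,\pi-y\rangle=2\phi(t),$$
where the last equality is (T). Since $\phi(0)=0$, we get $\phi\equiv0$. Hence $K-y$ is a cone. □

The role of the Lipschitz assumption in assertion 4 of [7], Lemma 3.1, can now be made precise.

**Corollary 3.1:**

1. *Let $f$ be lower semicontinuous and finite at $z$. Under* (A3), *the distance to $\partial^-f(z)$ has no positive local maximum on $\partial_af(z)$.*
2. *If in addition $\partial_af(z)$ contains no half-line, then* (A3) *implies* (A1), *and* (A2) *implies that $\partial_af(z)$ is a singleton.*
3. *For every non-Lipschitzian modulus $\omega$ there is $f=g+h$, with $g$ Lipschitzian and $[h]_\omega\le1$, which satisfies* (A2) *and* (A3) *at $0$ but violates* (A1). *If $n\ge2$, then $\partial_af(0)$ can be taken nonconvex.*

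*Proof:* Write $D=\partial^-f(z)$ and $K=\partial_af(z)$.

ad 1.: Let $p$ be a positive local maximum, and let $\nu=p-d_0$, where $d_0$ is the projection of $p$ onto $D$. This vector is the gradient of $\frac12\operatorname{dist}(\cdot,D)^2$ at $p$, so $\nu\in N_K(p)$. But $\langle\nu,p-d\rangle\ge|\nu|^2>0$ for all $d\in D$, contrary to (T).

ad 2.: If (A3) holds and $K\ne D$, then $K$ is unbounded by assertion 1. The segments joining $D$ to distant points of $K$ then accumulate on a half-line in $K$. The statement about (A2) follows from Theorem 3.3.

ad 3.: Apply Theorem 3.3 to a half-line or, if $n\ge2$, to the union of two non-parallel half-lines issuing from the origin. □

**Example 3.1:** The set
$$K=(\mathbb R\times\{0\})\cup[0,(1,1)]\cup[0,(-1,1)]$$
is closed, unbounded and star-shaped. Nevertheless, it occurs under neither (A2) nor (A3) for a lower semicontinuous function. It is not a translate of a cone. Moreover, (T) with $\nu=p$ forces each of the tips $p=(\pm1,1)$ to lie in $D$, which is impossible for a convex set $D\subseteq K$.

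**Example 3.2:** Condition (T) holds whenever the closed set $K$ is the union of $D$ and of half-lines issuing from $D$, as in Example 3.1 of [7]. It is strictly more general than this. Let
$$D=[-1,1]\times\{0\},\qquad K=D\cup\{(a,b)\mid|a|\le1,\ b\ge1-|a|\},$$
a half-strip with a triangular hole. Every point of $K$ is joined to an endpoint of $D$ by a segment in $K$. Outside $D$, nonzero regular normals occur only on the two vertical sides and on the two open upper sides of the triangle. Each of these sides lies along a straight line through an endpoint of $D$ and reaches that endpoint. So (T) holds, and $K$ is realized under (A3) by a continuous function. Yet $K$ is not simply connected, and no half-line in $K$ issuing from $D$ passes through $(0,1)$.

**Example 3.3:** Lower semicontinuity cannot be omitted. Let $K$ be any closed set which is star-shaped about $0$, and let $(p_j)$ be a sequence in $K$ having every point of $K$ as a cluster point. Take distinct nonzero points $x_j\to0$. Using cut-off functions on small disjoint balls, choose a continuous function $g=O(|x|^2)$ with
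$$g(x)=\max\{0,\langle p_j,x-x_j\rangle\}\quad\text{near }x_j .$$
Let $w$ vanish on $E=\{0,x_1,x_2,\dots\}$. Let it equal $1/k$ at the $k$-th point of a dense sequence of distinct points outside $E$, and $1$ elsewhere.

The function $f=g+w$ is not lower semicontinuous at any point outside $E$, so $\partial^-f$ is empty there. On any open set, $f$ and $g$ have the same continuous minorants. Hence $\partial^-f(x_j)=[0,p_j]$ and $\partial^-f(0)=\{0\}$. Thus (A2) and (A3) hold, and $\partial_af(0)=K$.

## 4 Conclusions

In finite dimensions, the strength of condition (A2) depends on the regularity of the function as follows.

- For arbitrary functions it gives exactly the closed star-shaped sets ([7] and Example 3.3).
- For lower semicontinuous functions it gives exactly the translates of closed cones.
- No non-Lipschitzian modulus of continuity reduces this class any further.
- For locally Lipschitzian functions only singletons remain.

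For lower semicontinuous functions, (A3) is described exactly by (T), and here too no non-Lipschitzian modulus imposes an additional restriction.

Theorem 3.1 is independent of these conditions and may be useful wherever Rademacher's theorem is unavailable. We do not know whether the almost flat sets in (1) can always be chosen to lie in hyperplanes. The question at the end of [7], on exact realization by Lipschitzian functions without (A2) or (A3), is a different problem and is not treated here.

## References

[1] Benoist J (2001) The size of the Dini subdifferential. Proceedings of the American Mathematical Society 129:525–530

[2] Bony JM (1969) Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. Annales de l'Institut Fourier 19:277–304

[3] Borwein D, Borwein JM, Wang X (1996) Approximate subgradients and coderivatives in $\mathbb R^n$. Set-Valued Analysis 4:375–398

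[4] Borwein JM, Preiss D (1987) A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Transactions of the American Mathematical Society 303:517–527

[5] Daniilidis A, Deville R, Tapia-García S (2024) All convex bodies are in the subdifferential of some everywhere differentiable locally Lipschitz function. arXiv:2405.09206

[6] Góra P, Stern RJ (2011) Subdifferential analysis of the Van der Waerden function. Journal of Convex Analysis 18:699–705

[7] Henrion R (1995) Topological characterization of the approximate subdifferential in the finite-dimensional case. ZOR – Mathematical Methods of Operations Research 41:161–173

[8] Henrion R (1997) Topological properties of the approximate subdifferential. Journal of Mathematical Analysis and Applications 207:345–360

[9] Ioffe AD (1984) Approximate subdifferentials and applications. I: The finite dimensional theory. Transactions of the American Mathematical Society 281:389–416

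[10] Mordukhovich BS (1976) The maximum principle in the problem of time-optimal control with nonsmooth constraints. Journal of Applied Mathematics and Mechanics 40:960–969

[11] Müller S, Šverák V (2003) Convex integration for Lipschitz mappings and counterexamples to regularity. Annals of Mathematics 157:715–742

[12] Preiss D (1990) Differentiability of Lipschitz functions on Banach spaces. Journal of Functional Analysis 91:312–345

[13] Rockafellar RT, Wets RJB (1998) Variational analysis. Springer, Berlin
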